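# BEYOND INVARIANT CONTEXT: SHARP LIMITS OF ADDITIVE SCORING FOR ORIENTATION, RANKING AND PATHWAY ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scoring two assays separately and adding the results can waste evidence about causal direction. The PaD theorem (Anonymous, 2026) caps additive scoring at half of the joint classification gain, provided orientation is balanced and the second assay is unchanged by gene exchange. This paper shows that exchange symmetry alone forces the cap, with gain measured from the best antisymmetric score in the class. The law covers any number of directional channels and holds for AUROC as well as error. Its sharp constants are also found for every degree of imbalance. In the original setting, the additive optimum has an exact formula, and for dominated laws a common-interval condition characterizes equality. For orders of $k$ genes, the unavoidable share of a margin-weighted gain is, within a factor of two, the reciprocal of Landau's function. On PaD's main benchmark, the additive AUROC ceiling falls from 0.9603 to 0.8794. This certifies the ranking advantage of all nine reported classifiers, which PaD left uncertified.

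## 1 INTRODUCTION

A researcher who combines perturbation screens must decide whether the assays can be scored separately. Comparing two fitted models cannot settle this, because the additive model may just be poorly fitted. A limit on the whole additive class is needed.

PaD (Anonymous, 2026, Theorem 1) supplies such a limit for a fingerprint channel $P$ and a context channel $D$. If $D$ is exchange invariant and orientation is balanced, additive scores obtain at most half of the gain that joint access offers over $P$. A common-threshold condition suffices for equality. That paper also records what remains outside its theorem: its measured panels have directional $D$ coordinates, the inequality can be strict, and its AUROC ceiling is too high to certify ranking.

This paper makes three contributions. Theorem 1 removes invariance and balance, and adds a sharp law for ranking. Theorem 2 determines the additive optimum, the cases of equality and the sharp bound in the opposite direction. Theorem 3 passes from two genes to longer pathways. Section 6 applies the results to PaD's Gaussian mechanism, and S1–S4 contain the proofs.

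## 2 RELATED WORK

**From exclusive-or to population risk.** Minsky & Papert (1969) give the exclusive-or obstruction and use group averaging for perceptrons that compute a predicate exactly. Hessel & Lee (2020) project a trained multimodal score onto additive functions. The closest result is PaD's Theorem 1. Two of its ideas are reused here: a threshold cannot reverse the order of two scores, and the bound can be attained by running different Bayes rules on different orientation branches.

**From convex symmetrization to decisions.** Symmetrizing a predictor does not increase convex risk on a symmetric task (Lyle et al., 2020; Elesedy & Zaidi, 2021). Pahikkala et al. (2015) analyze antisymmetrized kernels, and Tahmasebi & Weber (2026) compare partial with full group averages. Error and AUROC are not convex, and symmetrization can harm both. Theorem 1 gives the largest possible harm. Its argument is akin to the factor-two comparison of voting and randomized classifiers (Langford & Shawe-Taylor, 2002). It treats ranking as classification of pairs, following Clémençon et al. (2008).

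**From two labels to group labels.** Theorem 3 uses the monotonicity of argmax rules familiar from mechanism design (Rochet, 1987). Additive prediction of a noiseless group table is closely related to combinatorial degeneration of matrix multiplication (Strassen, 1987; Kopparty et al., 2020; Christandl et al., 2022). Those works count cells with equal weight. The question here is the share of the joint gain under an arbitrary law.

## 3 SCORES AND PREDICTION TASKS

All spaces are standard Borel and all functions are measurable. The evidence $Z$ has law $\mu$, the label is $Y\in\{-1,+1\}$, and $\eta(z)=E[Y\mid Z=z]$. A real score $s$ predicts $\operatorname{sign}_+s$, with zero sent to $+1$. Write $R(s)$ for its error and $A(s)$ for its AUROC, ties counting one half. The optima over all functions of $Z$ are $R^*_Z$ and $A^*_Z$. Put $v_\pm=\max(\pm v,0)$ for real $v$.

Gene exchange is an involution $\tau$ of the evidence space. A score is *odd* if $s\circ\tau=-s$, and $s^o=(s-s\circ\tau)/2$ is the odd part of $s$.

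**Condition E($\Lambda$).** The posterior $\eta$ is odd, and $\mu(\tau B)\le\Lambda\mu(B)$ for every event $B$.

Here $\Lambda\ge1$ bounds how much more often a pair is presented in one order than in the other. The case $\Lambda=1$ says exactly that $(\tau Z,-Y)$ and $(Z,Y)$ have the same law.

A *score class* $\mathcal V$ is a vector space of scores closed under $s\mapsto s\circ\tau$. If $\tau$ acts within channels, the sums $\sum_j a_j(Z_j)$ form a score class. So do scores with interactions up to any fixed order. The optima over $\mathcal V$ are $R^*_{\mathcal V},A^*_{\mathcal V}$, and those over its odd members are $R^*_{\rm odd},A^*_{\rm odd}$.

**Invariant-context model (A$_p$).** Here $Z=(P,D)$, $P=(T,X)$ and $Y=TC$, where $T,C\in\{-1,+1\}$. The sign $T$ is independent of $(C,X,D)$ and equals $+1$ with probability $p\in[1/2,1)$. Exchange negates $T$ only.

The subscript "add" refers to scores $a(P)+b(D)$, and $\Delta=R^*_P-R^*_{PD}$. PaD's assumption is (A$_{1/2}$). Its common-threshold condition **CT** asks that some $\operatorname{sign}_+[u(X)+v(D)]$ be a Bayes rule for $C$ given $(X,D)$.

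## 4 THE HALF-GAIN LAW FROM SYMMETRY ALONE

**Theorem 1 (Sharp limits for classification and ranking).** *Under E($\Lambda$), every score class satisfies*

$$
R^*_{\mathcal V}-R^*_Z\ \ge\ \frac{R^*_{\rm odd}-R^*_Z}{1+\Lambda},
\qquad
A^*_Z-A^*_{\mathcal V}\ \ge\ \frac{A^*_Z-A^*_{\rm odd}}{1+\Lambda^2}.
\tag{1}
$$

*Model (A$_p$) satisfies E($\Lambda$) with $\Lambda=p/(1-p)$, and its additive class has $R^*_{\rm odd}=R^*_P$ and $A^*_{\rm odd}=A^*_P$. For every $\Lambda\ge1$, both constants in (1) are best possible, already within that model.*

At $p=1/2$, the first inequality is PaD's bound $R^*_{\rm add}\ge R^*_P-\Delta/2$. The second becomes

$$
A^*_{\rm add}\ \le\ \tfrac12\left(A^*_P+A^*_{PD}\right).
\tag{2}
$$

The reason is that wherever $s^o$ points the wrong way, $s$ errs on the record or on its exchanged copy. For ranking, the same observation applies to a pair of records exchanged together (S1).

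**What is added.** Invariance of $D$ serves only to identify the baseline with the $P$-only optimum. The factor one half needs neither invariance nor a latent background. When $D$ is directional, $R^*_{\rm odd}$ may be hard to compute, so an explicit floor is also useful.

**Proposition 1 (A floor without symmetry).** *Let $(Y,T,X,D)$ have any law, with $P=(T,X)$ and $T\in\{-1,+1\}$. Put $h_t=E[Y\mathbf 1\{T=t\}\mid X,D]$. Then*

$$
R^*_{\rm add}-R^*_{PD}\ \ge\ \Gamma:=E\min_{\sigma=\pm1}E\big[\min\{(\sigma h_{1})_-,(\sigma h_{-1})_+\}\,\big|\,X\big].
\tag{3}
$$

## 5 EXACT LIMITS UNDER INVARIANT CONTEXT

### 5.1 TWO GENES: THE OPTIMUM AND THE CASES OF EQUALITY

An *interval* below is a bounded, possibly empty set $[\alpha,\beta)$. Intervals that depend on $x$ have measurable endpoints.

**Common-interval condition CI.** There are a score $b$, intervals $I(x)$ and a Bayes rule $\sigma(X)$ for $C$ given $X$ with this property: predicting $\sigma(X)$ when $b(D)\in I(X)$, and $-\sigma(X)$ otherwise, is Bayes for $C$ given $(X,D)$.

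For finite tables without ties, CI is the consecutive-ones property (Fulkerson & Gross, 1965) of the matrix recording where the context confirms the $P$-only decision.

Call the law *dominated* if the law of $(X,D)$ is absolutely continuous with respect to the product of its marginals. This holds when a joint Lebesgue density exists or either variable is discrete.

**Theorem 2 (The exact additive optimum).** *Assume (A$_p$).*

*(i) If $p=1/2$, then*

$$
R^*_{\rm add}=\frac12-\frac12\sup_b\,E\,\sup_I\Big|E\big[C\,\mathbf 1\{b(D)\in I\}\mid X\big]\Big|.
\tag{4}
$$

*(ii) For a dominated law, the additive optimum is attained. The equality $R^*_{\rm add}=R^*_{PD}+(1-p)\Delta$ is then equivalent to CI when $p=1/2$, and to CT when $p>1/2$. Both conditions remain sufficient without domination.*

*(iii) If $p=1/2$ and either $X$ or $D$ takes at most $n$ values, $n\ge2$, then*

$$
\Delta/n\ \le\ R^*_P-R^*_{\rm add}\ \le\ \Delta/2 .
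\tag{5}
$$

*For every $n$, each end is attained by a law with $\Delta>0$.*

The two orientation branches of an additive rule threshold the same $b(D)$, so they differ on an interval. Under balance, only that interval and its sign affect the risk (S2).

In particular, the half-gain bound is an equality whenever $X$ or $D$ is binary. This includes the case where $C$ is the exclusive-or of independent fair bits $X,D$, so that CT fails. At the other extreme, the recovered share of the gain can be arbitrarily small.

### 5.2 LONGER PATHWAYS

An order of $k$ genes is an element of $S_k$. More generally, let $G$ be a finite group. Let $T$ be uniform on $G$ and independent of $(C,X,D)$, and let $Y=TC$. Thus $T$ is the apparent order and the background $C$ rearranges it. An additive rule is

$$
f(t,x,d)=\arg\max_{y\in G}\,[a_y(t,x)+b_y(d)],
$$

with ties resolved by a fixed ordering of $G$ that is part of the rule. It is *equivariant* if $f(t,x,d)=t\,f(1,x,d)$ throughout. Its risk is $\Pr(f\ne Y)$.

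Suppose $C$ takes values in a set $\mathcal C\subseteq G$ of size $n\ge2$. Let $g$ be the largest order of $c^{-1}c'$ over $c,c'\in\mathcal C$. Let $C^*(X,D)$ be a posterior mode of $C$, and let $\gamma(X,D)$ be the gap between the two largest posterior probabilities. Define the *margin-weighted gain*

$$
\Delta_\gamma=E\min_{c\in\mathcal C}E[\gamma\,\mathbf 1\{C^*\ne c\}\mid X].
$$

It equals $\Delta$ when $n=2$, and also when $(X,D)$ determines $C$. For $n=2$, CT has its earlier meaning after the two backgrounds are labelled $\pm1$.

**Theorem 3 (Additive limits for pathway order).**

*(i) The best equivariant additive risk is $R^*_P$, and*

$$
R^*_{\rm add}-R^*_{PD}\ \ge\ \frac{n}{2(n-1)}\cdot\frac{\Delta_\gamma}{g}.
\tag{6}
$$

*(ii) For $n=2$, CT gives equality, so $R^*_{\rm add}=R^*_P-(1-1/g)\Delta$. For $n=3$ and every even $g$, equality holds for some law on a symmetric group with $\Delta_\gamma>0$.*

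*(iii) The margin cannot be dropped: on every group with $|G|\ge3$, some law has $\Delta>0$ and $R^*_{\rm add}=R^*_{PD}$.*

PaD's theorem is the case $G=S_2$. Its number two is the order of a transposition. In general, following a change of background correctly at every apparent order would make one function increase strictly around a cycle (S3).

Let $L(k)$ be the largest order of an element of $S_k$. Landau (1903) proved that $\log L(k)\sim\sqrt{k\log k}$.

**Corollary 1 (The unavoidable share for $k$ genes).** *For $k\ge2$, over all such laws on $S_k$ with $\Delta_\gamma>0$,*

$$
\frac1{2L(k)}\ \le\ \inf\frac{R^*_{\rm add}-R^*_{PD}}{\Delta_\gamma}\ \le\ \frac1{L(k)}.
$$

*The infimum is therefore $\exp\{-(1+o(1))\sqrt{k\log k}\}$.*

## 6 APPLICATION: FROM THE NEW LIMITS TO THE PaD MECHANISM

### 6.1 RANKING AND DIRECTIONAL READOUTS

PaD's mechanism reduces to (A$_{1/2}$) with balanced $C$ and

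$$
X=\theta_PC+Z_P,\qquad D=Q=\theta_DC+Z_D.
$$

The noise pair is standard bivariate normal with correlation $\rho\in(-1,1)$, independent of $(T,C)$. PaD writes $a,b$ for $\theta_P,\theta_D$. Put $s_\perp=(\theta_D-\rho\theta_P)/\sqrt{1-\rho^2}$ and $r^2=\theta_P^2+s_\perp^2$.

PaD's observation condition O allows the channels to be replaced by $G_P(P,\xi_P)$ and $G_D(D,\xi_D)$, where $\xi=(\xi_P,\xi_D)$ is independent of the mechanism.

**Corollary 2 (Gaussian limits).**

*(i) For the ideal channels, and also under O,*

$$
A^*_{\rm add}\le\tfrac12\big[\Phi(\sqrt2|\theta_P|)+\Phi(\sqrt2\,r)\big].
\tag{7}
$$

*At every parameter value this is strictly below PaD's ceiling $1-\frac12\Phi\big(-|\theta_P|/\sqrt{1-\rho^2}\big)^2$.*

*(ii) Enlarge the context to $D=(Q,V)$, where $V=\theta_VY+Z_V$ is a directional readout with independent standard normal noise. For independent standard normals $N_1,N_2,N_3$,*

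$$
R^*_{\rm add}-R^*_{PD}\ge\tfrac12e^{-(r^2+\theta_V^2)/2}\,E\sinh\!\Big[\big(|s_\perp|N_1-|\theta_PN_2|-|\theta_VN_3|\big)_+\Big].
\tag{8}
$$

*For every finite $\theta_V$, $R^*_{\rm add}>R^*_{PD}$ if and only if $\theta_D\ne\rho\theta_P$.*

### 6.2 ALL NINE REPORTED CLASSIFIERS EXCEED THE RANKING LIMIT

PaD's benchmark B1 has $(\theta_P,\theta_D,\rho)=(0.5,2,0.5)$. The two terms in (7) are approximately $0.76025$ and $0.99838$, so the ceiling is below $0.8794$. The earlier ceiling was $0.960280$.

PaD reports nine B1 classifiers within a family of 30 fits. Each has a test AUROC of at least $0.984770$ on 4,096 independent draws. With confidence above 99%, no fit in the family has a test AUROC more than $0.05$ above its population value (S4). Each of the nine therefore has population AUROC at least $0.9347$. This exceeds that of every additive score by more than $0.055$, including for the six fits with observation noise.

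## 7 DISCUSSION AND CONCLUSION

The half-gain limit is a consequence of exchange symmetry, and it governs ranking as well as classification. Under balanced invariant context, interval structure determines how much of the permitted half is obtained. For longer pathways, the order of the background rearrangement takes the place of the number two.

Some questions remain. Corollary 1 fixes its constant only within a factor of two. The constant in (2) is optimal over all laws, but (7) is not claimed to be the exact Gaussian optimum. Necessity in Theorem 2(ii) is proved for dominated laws only. The certificate concerns simulated data and makes no claim about the yeast panels.

## REPRODUCIBILITY STATEMENT

No model was fitted for this paper. Section 6.2 reanalyzes the test statistics reported by PaD and relies on that paper's account of its sampling and observation model.

## S1 PROOFS FOR SECTION 4

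### S1.1 The exchange inequality

Let $\psi$ equal $0$ on the negative reals and $1$ on the positive reals, with $\psi(0)\in[0,1]$. For a bounded function $\delta$, put

$$
\ell_s=\delta_+\,(1-\psi(s))+\delta_-\,\psi(s).
$$

**Lemma 1.** *If $\delta$ is odd and $\mu(\tau B)\le\Lambda\mu(B)$ for all $B$, then $\int\ell_{s^o}\,d\mu\le(1+\Lambda)\int\ell_s\,d\mu$ for every score $s$.*

*Proof.* The set $B=\{\delta\ne0,\ \delta s^o\le0\}$ is $\tau$-invariant, and $\ell_{s^o}\le|\delta|\mathbf 1_B$. If $z\in B$ and $\delta(z)>0$, then $s(z)\le s(\tau z)$. Since $\psi$ is nondecreasing,

$$
\ell_s(z)+\ell_s(\tau z)=\delta(z)\,[1-\psi(s(z))+\psi(s(\tau z))]\ge|\delta(z)|.
$$

If $\delta(z)<0$, apply this at $\tau z$. Hence $\ell_{s^o}\le\ell_s+\ell_s\circ\tau$ everywhere. Integrate, using $\int\ell_s\circ\tau\,d\mu\le\Lambda\int\ell_s\,d\mu$. ∎

### S1.2 The bounds of Theorem 1

If $s\in\mathcal V$, then $s^o$ is an odd member of $\mathcal V$.

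*Classification.* With $\delta=\eta$ and $\psi(0)=1$, one has $R(s)-R^*_Z=\int\ell_s\,d\mu$. Apply Lemma 1 and take the infimum over $s$.

*Ranking.* Let $\pi=\Pr(Y=1)$, which lies in $(0,1)$ under E($\Lambda$). For independent $Z,Z'$, put $\delta=\eta(Z)-\eta(Z')$ and $S=s(Z)-s(Z')$, and take $\psi(0)=1/2$. Then

$$
A(s)=\frac{E[(1+\eta(Z))(1-\eta(Z'))\,\psi(S)]}{4\pi(1-\pi)}
=\frac12+\frac{E[\delta\,(\psi(S)-\frac12)]}{4\pi(1-\pi)}.
$$

The second equality holds because $\psi(S)-\frac12$ changes sign when $Z,Z'$ are swapped, while $1-\eta(Z)\eta(Z')$ does not. The maximum is at $s=\eta$, so

$$
A^*_Z-A(s)=\frac{E\,\ell_S}{4\pi(1-\pi)}.
$$

Consider the involution $(z,z')\mapsto(\tau z,\tau z')$. Under it, $\delta$ is odd and the odd part of $S$ is $s^o(z)-s^o(z')$. The image of $\mu\otimes\mu$ has density at most $\Lambda^2$ with respect to $\mu\otimes\mu$. Lemma 1 gives

$$
A^*_Z-A(s^o)\le(1+\Lambda^2)\,(A^*_Z-A(s)),
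$$

which completes (1).

*The invariant model.* Under (A$_p$), the posterior $\eta=T\,E[C\mid X,D]$ is odd. Negating $T$ multiplies probabilities by at most $p/(1-p)$. The odd part of $a(P)+b(D)$ depends only on $P$. Finally, $T\,E[C\mid X]$ is odd, additive and optimal among functions of $P$ for both criteria. Thus $R^*_{\rm odd}=R^*_P$ and $A^*_{\rm odd}=A^*_P$.

### S1.3 Sharpness

Fix $p=\Lambda/(1+\Lambda)$.

*Classification.* Let $X$ be constant and $D=C$ a fair sign, so that $R^*_P=1/2$ and $R^*_{PD}=0$. The score $1-T+D$ errs only at $T=-1$, $C=1$. Its risk is $(1-p)/2=\Delta/(1+\Lambda)$.

*Ranking.* For small $\varepsilon>0$, use three states.

| State | $(X,D)$ | Probability | $E[C\mid X,D]$ |
|---|---|---|---|
| 1 | $(0,0)$ | $1-\varepsilon-\varepsilon^2$ | $1/2$ |
| 2 | $(1,0)$ | $\varepsilon$ | $1$ |
| 3 | $(1,1)$ | $\varepsilon^2$ | $0$ |

Since $E[C\mid X=1]>1/2$, the score $s_1=T(1+X)$ is an optimal $P$-only ranker. Compare it with the additive score $s_2=s_1-2D$.

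Both scores order correctly all pairs that avoid state 3. Pairs of state 3 with state 2 or 3 have probability $O(\varepsilon^3)$. The remaining pairs join states 1 and 3, and have $|\delta|=1/2$. Among these, $s_1$ is wrong exactly when the two values of $T$ agree, and $s_2$ is wrong exactly when both are $-1$. Therefore, as $\varepsilon\to0$,

$$
\frac{A^*_{PD}-A(s_2)}{A^*_{PD}-A^*_P}\longrightarrow\frac{(1-p)^2}{p^2+(1-p)^2}=\frac1{1+\Lambda^2}.\qquad∎
$$

### S1.4 Proof of Proposition 1

For an additive score, put

$$
f_t(x,d)=\operatorname{sign}_+[a(t,x)+b(d)],\qquad
\sigma(x)=\operatorname{sign}_+[a(1,x)-a(-1,x)].
\tag{9}
$$

Its risk is $\frac12-\frac12\sum_tE[f_th_t]$, so its excess over $R^*_{PD}$ is $\sum_tE(f_th_t)_-$. Since $\sigma f_1\ge\sigma f_{-1}$, at every point either $f_1=\sigma$ or $f_{-1}=-\sigma$. The sum $\sum_t(f_th_t)_-$ is at least $(\sigma h_1)_-$ in the first case and at least $(\sigma h_{-1})_+$ in the second. Condition on $X$ and minimize over $\sigma$. ∎

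## S2 PROOF OF THEOREM 2

### S2.1 A risk identity, and part (i)

Write $\operatorname{err}(\varphi)=\Pr(\varphi\ne C)$. Its minimum is $R^*_P$ over functions of $X$, and $R^*_{PD}$ over functions of $(X,D)$. Keep the notation (9), and define

$$
I(x)=\big[-\max_ta(t,x),\ -\min_ta(t,x)\big),\qquad
\chi=\sigma(X)\big(2\cdot\mathbf 1\{b(D)\in I(X)\}-1\big).
$$

Then $f_1-f_{-1}=2\sigma\mathbf 1\{b\in I\}=\sigma+\chi$. Conversely, given any $\sigma,I,b$, one can choose $a$ so that this relation holds.

The risk is $p\operatorname{err}(f_1)+(1-p)\operatorname{err}(-f_{-1})$, and $\operatorname{err}(\varphi)=\frac12-\frac12E[C\varphi]$. Hence

$$
R(a+b)=(2p-1)\operatorname{err}(f_1)+(1-p)\,[\operatorname{err}(\sigma)+\operatorname{err}(\chi)].
\tag{10}
$$

At $p=1/2$ this reads

$$
R(a+b)=\tfrac12-\tfrac12E\big[C\,\sigma(X)\,\mathbf 1\{b(D)\in I(X)\}\big].
\tag{11}
$$

Use a regular conditional law given $X$. The conditional expectation in (4) is left-continuous in each endpoint, so rational endpoints suffice. A nearly optimal interval and sign can thus be chosen measurably from a countable list. Optimizing (11) proves (i).

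### S2.2 Existence of an optimal additive rule

**Lemma 2.** *Let $\lambda,\nu$ be probability measures and $h\in L^1(\lambda\otimes\nu)$. The following supremum is attained:*

$$
M=\sup_{a,b}\iint h(w,d)\,\mathbf 1\{a(w)+b(d)\ge0\}\,d\lambda(w)\,d\nu(d).
$$

*Proof.* The proof takes a weak limit of nested randomized tests and then removes the randomization.

*Nested tests.* Take a maximizing sequence $(a_j,b_j)$. Let $W$ be uniform on $[0,1]$, and for $t\in[0,1]$ put

$$
\varphi_j^t(d)=\Pr\big(\nu\{b_j>b_j(d)\}+W\,\nu\{b_j=b_j(d)\}\le t\big).
$$

This is nondecreasing in $t$. The randomized probability integral transform gives $\int\varphi_j^t\,d\nu=t$. If $B=\{b_j\ge c\}$, then $\varphi_j^{\nu(B)}=1$ on $B$, and hence $\varphi_j^{\nu(B)}=\mathbf 1_B$ almost everywhere. With $H_j(w,t)=\int h(w,\cdot)\varphi_j^t\,d\nu$, the value of $(a_j,b_j)$ is therefore at most $\int\sup_tH_j(w,t)\,d\lambda$.

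*Passing to a limit.* Along a diagonal subsequence, $\varphi_j^t$ converges weak-$*$ in $L^\infty(\nu)$ for every rational $t$. The limits have integral $t$. After modification on a null set, they lie in $[0,1]$ and are nondecreasing in $t$ at every point.

For $t<1$, let $\varphi^t$ be the infimum of these limits over rationals greater than $t$, and set $\varphi^1=1$. This family is nondecreasing and right-continuous in $t$, and has integral $t$. It consequently agrees almost everywhere with the weak-$*$ limit at each rational. Define $H$ from $\varphi$ as $H_j$ was defined from $\varphi_j$.

For almost every $w$, the function $h(w,\cdot)$ is integrable. For every $K>0$,

$$
|H_j(w,t)-H_j(w,t')|\le K|t-t'|+\int_{|h(w,\cdot)|>K}|h(w,\cdot)|\,d\nu,
$$

and the same bound holds for $H$. These functions of $t$ are equicontinuous and converge at the rationals, so they converge uniformly. Dominated convergence gives $M\le\int\max_tH(w,t)\,d\lambda$. The least maximizer $t(w)$ is measurable, because $H$ is measurable in $w$ and continuous in $t$.

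*Removing randomization.* For $\omega\in(0,1)$, put $q_\omega(d)=\min\{t:\varphi^t(d)\ge\omega\}$. Then $\varphi^t(d)=\int_0^1\mathbf 1\{q_\omega(d)\le t\}\,d\omega$. By Fubini's theorem,

$$
M\le\int_0^1\left[\iint h(w,d)\,\mathbf 1\{t(w)-q_\omega(d)\ge0\}\,d\lambda\,d\nu\right]d\omega.
$$

Each bracket is the value of an additive rule, and so is at most $M$. It must equal $M$ for almost every $\omega$. ∎

### S2.3 Part (ii)

*Sufficiency.* If $p=1/2$ and CI holds, its $\sigma,I,b$ make (10) equal to $(R^*_P+R^*_{PD})/2$.

Under CT, replace $u,v$ by their arctangents. This preserves the sign of $u+v$ and makes $|u|,|v|<2$. Let $\sigma^*$ be Bayes for $C$ given $X$. Following PaD, take $b=v$, $a(1,x)=u(x)$ and $a(-1,x)=-2\sigma^*(x)$. The risk is $pR^*_{PD}+(1-p)R^*_P$. Both constructions meet the bound of Theorem 1.

*Necessity.* For a dominated law, the law of $(P,D)$ also has a density with respect to the product of its marginals. Since

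$$
R(a+b)=\Pr(Y=1)-E[Y\mathbf 1\{a+b\ge0\}],
$$

Lemma 2 supplies an optimal rule. Suppose its risk is $pR^*_{PD}+(1-p)R^*_P$. Then each error term of (10) with a positive coefficient is at its minimum. For $p=1/2$, both $\sigma$ and $\chi$ are Bayes, which is CI. For $p>1/2$, the rule $f_1$ is Bayes, which is CT.

### S2.4 Part (iii)

Put $m=E[C\mid X,D]$ and $\zeta=(\sigma^*m)_-$, so that $E\zeta=\Delta$. By (11), a rule with $\sigma=\sigma^*$ improves on $R^*_P$ by

$$
-\tfrac12E\big[\sigma^*m\,\mathbf 1\{b(D)\notin I(X)\}\big].
\tag{12}
$$

If the finite variable has fewer than $n$ values, add values of probability zero.

*If $D$ has $n$ values,* choose two values $d_1,d_2$ that together carry at least $2\Delta/n$ of $E\zeta$. Set $b(d_1)=-1$, $b(d_2)=1$ and $b=0$ elsewhere. Let $I(x)$ contain $0$, and let it omit $b(d_i)$ exactly when $\zeta(x,d_i)>0$. Then (12) is at least $\Delta/n$.

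*If $X$ has $n$ values,* choose $x_1,x_2$ in the same way and put $B_i=\{d:\zeta(x_i,d)=0\}$. Let $b$ equal $1,2,3,4$ on $B_1\setminus B_2$, $B_1\cap B_2$, $B_2\setminus B_1$ and the remainder, respectively. Take $I(x_1)=[1,3)$, $I(x_2)=[2,4)$ and $I(x)=[1,5)$ otherwise. Again (12) is at least $\Delta/n$.

*Sharpness.* The upper bound is Theorem 1 and is attained in S1.3. For the lower bound, let $X,D$ be independent and uniform on $\{1,\dots,n\}$, with $C=-1$ exactly when $X=D$. Then $R^*_P=\Delta=1/n$.

Given $b$, list the $n$ values of $D$ in nondecreasing order of $b$. Each set $\{b\in I\}$ is a consecutive block of this list. For fixed $x$, the sum of $C$ over a block has absolute value at most $n-1$. It is at most $n-2$ unless $x$ is first or last in the list. By (4),

$$
R^*_{\rm add}\ge\frac12-\frac{n(n-2)+2}{2n^2}=R^*_P-\frac\Delta n.\qquad∎
$$

## S3 PROOF OF THEOREM 3 AND COROLLARY 1

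### S3.1 One error on every cycle

**Lemma 3.** *Fix an additive rule $f$, a value $x$, contexts $d,d'$ and distinct $c,c'\in G$. For uniform $T$,*

$$
\Pr\{f(T,x,d)\ne Tc\}+\Pr\{f(T,x,d')\ne Tc'\}\ \ge\ 1/\operatorname{ord}(c^{-1}c').
$$

*Proof.* Put $\beta(y)=b_y(d')-b_y(d)$. Suppose $f(t,x,d)=tc$ and $f(t,x,d')=tc'$. Adding the two comparisons between these labels cancels $a$ and gives $\beta(tc')\ge\beta(tc)$. The inequality is strict, since two ties would be resolved the same way.

Let $h=c'c^{-1}$, which has the same order as $c^{-1}c'$. The inequality reads $\beta(thc)>\beta(tc)$. It cannot hold for all $t$ in a left coset of $\langle h\rangle$. Each of the $|G|/\operatorname{ord}(h)$ cosets therefore contains a $t$ at which one of the two predictions fails. ∎

### S3.2 Part (i)

Let $f$ be equivariant, and put $c=f(1,x,d)$ and $c'=f(1,x,d')$. Both probabilities in Lemma 3 vanish, so $c=c'$. Thus $f$ ignores $D$. Conversely, a $P$-only Bayes rule $t\,c(x)$ is equivariant and additive. This proves the first claim.

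For any additive rule, put $e(x,d)=\Pr\{f(T,x,d)\ne TC^*(x,d)\}$. A prediction other than $TC^*$ loses at least $\gamma$ in posterior probability, so

$$
R(f)-R^*_{PD}\ge E[\gamma\,e].
$$

Fix $x$. Put $W_c=E[\gamma\mathbf 1\{C^*=c\}\mid X=x]$. Let $\epsilon_c$ be the infimum of $e(x,d)$ over those $d$ with $C^*(x,d)=c$, or $1$ if there are none. Lemma 3 gives $\epsilon_c+\epsilon_{c'}\ge1/g$ for $c\ne c'$. Averaging over pairs shows that any $j$ of the $\epsilon_c$, with $2\le j\le n$, sum to at least

$$
\frac{j}{2g}\ \ge\ \kappa\,(j-1),\qquad \kappa=\frac{n}{2(n-1)g}.
$$

The lower bound $\kappa(j-1)$ is trivial for $j=1$. Index $\mathcal C$ so that $W_1\ge\dots\ge W_n$, and put $W_{n+1}=0$. Summation by parts gives

$$
E[\gamma e\mid X=x]\ge\sum_iW_i\epsilon_i
=\sum_j(W_j-W_{j+1})\sum_{i\le j}\epsilon_i
\ge\kappa\sum_{j\ge2}W_j.
$$

The last sum equals $\min_cE[\gamma\mathbf 1\{C^*\ne c\}\mid X=x]$. Integrating over $x$ proves (6).

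### S3.3 Equality for two backgrounds

Let a Bayes rule choose $c'$ when $u(x)+v(d)\ge0$, and $c$ otherwise. As in S2.3, assume $|u|,|v|<2$. Put $h=c^{-1}c'$. Number each left coset of $\langle h\rangle$ by $\iota\in\{0,\dots,g-1\}$, so that $\iota(yh)\equiv\iota(y)+1\pmod g$.

Set $b_y(d)=\iota(y)v(d)$ and resolve ties toward larger $\iota$. Define $a$ as follows:

- $a_{tc}(t,x)=0$.
- $a_{tc'}(t,x)=u(x)$ if $\iota(tc)<g-1$.
- If $\iota(tc)=g-1$, then $a_{tc'}(t,x)$ is $2g$ or $-2g$, according as the $X$-only Bayes choice is $c'$ or $c$.
- $a_y(t,x)=-10g$ for every other $y$.

Since $|b_y|<2(g-1)$, only $tc$ or $tc'$ can win. When $\iota(tc)<g-1$, their score difference is $u+v$, so the rule is jointly Bayes. On the remaining fraction $1/g$ of the values of $t$, it is $P$-only Bayes. Its risk is $R^*_{PD}+\Delta/g$.

For Corollary 1, the lower bound is (6) with $g\le L(k)$. For the upper bound, apply this construction with $X$ constant and $D=C$ uniform on $\{1,h\}$, where $h$ has order $L(k)$.

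### S3.4 Equality for three backgrounds

Let $g=2m$. Write the Klein group as $K=\{0,1,2,3\}$ with bitwise addition $\oplus$. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. Put $U(0)=V(0)=0$. For each cyclic shift $(i,j,l)$ of $(1,2,3)$, put

$$
V(i)=3e_i+2e_j,\qquad U(l)=-3e_l-2e_j,
$$

and call the pair $(l,i)\in K\times\{1,2,3\}$ *marked*.

For each unmarked pair $(w,i)$, the vector $V(w\oplus i)-U(w)$ has a strict maximum in coordinate $i$. Indeed, the unmarked pairs $(0,i)$, $(l,l)$ and $(l,j)$ give, respectively,

$$
3e_i+2e_j,\qquad 3e_l+2e_j,\qquad 3e_i+4e_j+3e_l.
$$

Let $\Omega=K\times\{0,\dots,m-1\}^3$, and let $G$ be its symmetric group, acting on the right. Define $c_i\in G$ by

$$
(w,z)c_i=\begin{cases}(w\oplus i,\ z+e_i\bmod m)&\text{if }(w,i)\text{ is marked},\\ (w\oplus i,\ z)&\text{otherwise.}\end{cases}
$$

For $i\ne j$, the permutation $c_ic_j^{-1}$ sends the first coordinate $w$ to $w'=w\oplus i\oplus j$. Its square uses each of the pairs $(w,i),(w,j),(w',i),(w',j)$ once, and exactly one of them is marked. The square thus fixes $w$ and shifts one coordinate of $z$ by $\pm1$ modulo $m$. All relative orders are therefore $2m$.

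Extend the vectors by $U(w,z)=U(w)+10z$ and $V(w,z)=V(w)+10z$. Call $(\omega,i)\in\Omega\times\{1,2,3\}$ *good* if $V(\omega c_i)-U(\omega)$ has a strict maximum in coordinate $i$. The entries of $V(w')-U(w)$ lie in $[0,6]$ for all $w,w'\in K$. So $((w,z),i)$ is good unless $(w,i)$ is marked and $z_i=m-1$. For each $i$, these exceptions form a fraction $1/(4m)$ of $\Omega$.

Let $X$ be constant, $D$ uniform on $\{1,2,3\}$ and $C=c_D$. Then $R^*_{PD}=0$ and $\Delta_\gamma=2/3$. Fix $\omega_0\in\Omega$ and write $\omega=\omega_0t$. Set

$$
b_y(i)=V_i(\omega_0y),\qquad a_{tc_j}(t)=U_j(\omega)-V_j(\omega c_j)\quad\text{for good }(\omega,j).
$$

Give all other $a_y(t)$ a sufficiently negative value.

If $(\omega,i)$ is good, the label $tc_i$ scores $U_i(\omega)$ in context $i$. For $j\ne i$ with $(\omega,j)$ good, the label $tc_j$ scores

$$
U_j(\omega)-V_j(\omega c_j)+V_i(\omega c_j)<U_i(\omega).
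$$

The rule is thus correct on every good pair. Since $\omega_0T$ is uniform, its risk is at most $1/(4m)=\frac3{4g}\Delta_\gamma$, which meets (6).

### S3.5 Part (iii)

Let $X$ be constant, $D$ uniform on $G$, and $C$ uniform on $G\setminus\{D\}$. Then $\Delta=1/(|G|-1)-1/|G|>0$. Any rule with $f(t,d)\ne td$ everywhere is Bayes.

Let $\pi:G\to G$ swap two elements and fix the rest. Put

$$
a_y(t)=\mathbf 1\{y=\pi(t)\},\qquad b_y(d)=-2\cdot\mathbf 1\{y=\pi(y)d\}.
$$

If $\pi(t)\ne td$, then $\pi(t)$ scores $1$ and wins. If $\pi(t)=td$, that label scores $-1$, whereas some $y$ has $b_y(d)=0$ and scores at least $0$. To find such a $y$, take a point moved by $\pi$ when $d=1$, and a fixed point otherwise. A fixed point exists because $|G|\ge3$. In both cases $f(t,d)\ne td$. ∎

## S4 PROOFS FOR SECTION 6

**Corollary 2(i).** Put $Q_\perp=(Q-\rho X)/\sqrt{1-\rho^2}$ and $F=\theta_PX+s_\perp Q_\perp$. Given $C$, the variables $X,Q_\perp$ are independent unit-variance normals with means $\theta_PC$ and $s_\perp C$. Hence

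$$
E[Y\mid P]=\tanh(\theta_PTX),\qquad E[Y\mid P,D]=\tanh(TF).
$$

Given $Y$, the two arguments are $N(\theta_P^2Y,\theta_P^2)$ and $N(r^2Y,r^2)$. So $A^*_P=\Phi(\sqrt2|\theta_P|)$ and $A^*_{PD}=\Phi(\sqrt2r)$, as in PaD's Corollary 1. Now (2) gives (7).

Under O, replace $X$ by $(X,\xi)$ and $D$ by $(D,\xi)$. Model (A$_{1/2}$) still holds, and both posteriors are unchanged. Every observed additive score is additive in these enlarged channels, so (7) persists.

For the comparison of ceilings,

$$
\Phi\big(-|\theta_P|/\sqrt{1-\rho^2}\big)^2\le\Phi(-|\theta_P|)^2\le\Phi(-\sqrt2|\theta_P|).
$$

The last step holds because two independent normals below $-|\theta_P|$ have sum below $-2|\theta_P|$. Adding $\Phi(-\sqrt2r)>0$ to the right side gives strictness.

**Corollary 2(ii).** Use as reference the standard normal law of $(X,Q_\perp,V)$, with counting measure for $(y,t)$. The joint density is

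$$
\tfrac14J\exp\{y(tF+\theta_VV)\},\qquad J=e^{-(r^2+\theta_V^2)/2}.
$$

Thus $h_t$ times the density of $(X,Q_\perp,V)$ equals $\frac12J\sinh(tF+\theta_VV)$. The inner minimum in (3), times that density, is

$$
\tfrac12J\sinh\big[(-\sigma F-|\theta_VV|)_+\big].
$$

Under the reference law, $-\sigma s_\perp Q_\perp$ is distributed as $|s_\perp|N_1$ for either sign $\sigma$. The conditional integral is therefore smallest when $\sigma\theta_PX=|\theta_PX|$. This gives (8).

The right side of (8) is positive when $s_\perp\ne0$. When $s_\perp=0$, the Bayes score $\theta_PTX+\theta_VV$ is additive. ∎

**The certificate.** Condition on a fitted score and on the test labels, with class counts $n_+,n_-$. Hoeffding's inequality for two-sample U-statistics (1963, Section 5b) bounds the test AUROC $\widehat A$ by

$$
\Pr(\widehat A-A\ge\varepsilon)\le\exp\{-2\min(n_+,n_-)\,\varepsilon^2\}.
$$

For 4,096 independent fair labels,

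$$
\Pr\{\min(n_+,n_-)<1800\}\le2e^{-2\cdot248^2/4096}<2e^{-30}.
$$

With $\varepsilon=0.05$, a union bound over the 30 fits gives failure probability at most $30(e^{-9}+2e^{-30})<0.004$. ∎
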